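# Exact Conditions for a Proper Posterior When All Three Parameters of the Generalized Gamma Distribution Depend on Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achcar, Ramos and Martinez showed that a modification of Jeffreys' rule gives a proper posterior for a complete random sample from the generalized gamma (GG) distribution. We characterize posterior propriety when every unit has its own location, scale and shape, allowing ties and any mixture of left, right and interval censoring. The criterion is an explicit integral test, and it requires neither independence nor power-law behavior of the prior. For the usual regression links and priors of power type, it reduces to finitely many inequalities, and for data in general position to a geometric overlap condition. This determines exactly when the modified Jeffreys' rule remains valid with covariates in all three parameters. We also show that deciding this question is NP-hard.

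**Keywords:** Bayesian inference; Censoring; Distributional regression; Generalized gamma distribution; Posterior propriety.

## 1. Introduction

The generalized gamma (GG) distribution of Stacy [17] has density

$$
f(t\mid\phi,\mu,\alpha)=\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\{-(\mu t)^\alpha\},\qquad t>0, \tag{1}
$$

where $\phi,\mu,\alpha>0$. It contains the Weibull ($\phi=1$) and gamma ($\alpha=1$) distributions and has the lognormal as a limit. In survival analysis, all three parameters may be related to covariates, so that the form of the hazard can change from one subject to another [4, 7].

Improper priors are delicate in this family. Jeffreys' rule $1/(\phi\mu\alpha)$, Jeffreys' prior and several reference priors give improper posteriors [1, 12, 13]. Achcar, Ramos and Martinez [1] proved that

$$
\pi_M(\phi,\mu,\alpha)\propto \phi^{-1}\mu^{-1}\alpha^{-\frac12-\frac{\alpha}{1+\alpha}} \tag{2}
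$$

gives a proper posterior for a complete random sample. The strongest later result that we know for this family is due to Ramos et al. [14]. They consider a complete random sample and a product prior in which $\pi(\mu)$ is a power, while $\pi(\alpha)$ and $\pi(\phi)$ behave at $0$ and $\infty$ like powers with exponents $q_0,q_\infty$ and $r_0,r_\infty$. The posterior is then proper exactly when $\pi(\mu)\propto\mu^{-1}$ and

$$
q_\infty<r_0,\qquad n>-r_0,\qquad n>-q_0,\qquad 2r_\infty+1<q_0. \tag{3}
$$

In both results it is understood that the observations are not all equal.

For regression with other error families, propriety conditions have been given under a common scale and shape [5, 15]. Sufficient conditions are available for distributional regression [8]. Exact polyhedral conditions are known for binary responses [3, 9], where they are related to the overlap condition of Albert and Anderson [2]. We know of no necessary and sufficient condition for the GG model with covariates in its scale and shape.

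This study provides such a condition. The difficulty is that different units can degenerate in different ways at the same time. Some distributions collapse to a point, others spread out, and others become one-sided. Moreover, the location can no longer be integrated out in closed form, which is the first step of the proof in [1]. We compare the integrated likelihood with the volume of a polytope, and estimate that volume uniformly in all $2n$ scale and shape parameters. The result of [1] and conditions (3) follow from the case with no covariates and no censoring.

Section 2 describes the model. Section 3 gives the general criterion. Section 4 derives its finite and geometric forms and applies them to Jeffreys' rule and its modification. Section 5 contains applications, and Section 6 some final remarks. The two longer proofs are in the appendices.

## 2. The likelihood function

We use the parametrization of Prentice [11]. For $Q\ne0$ and $\phi=Q^{-2}$, put

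$$
g_Q(x)=\frac{|Q|\,\phi^\phi e^{-\phi}}{\Gamma(\phi)}\,e^{-\rho_Q(x)},\qquad \rho_Q(x)=\frac{e^{Qx}-1-Qx}{Q^2}.
$$

Let $g_0$ be the standard normal density and $\rho_0(x)=x^2/2$. If $T$ has density (1), then $\log T=m+\sigma\varepsilon$, where $\varepsilon$ has density $g_Q$ and

$$
m=\frac{\log\phi}{\alpha}-\log\mu,\qquad \sigma=\frac1{\alpha\sqrt\phi},\qquad Q=\frac1{\sqrt\phi}. \tag{4}
$$

For fixed $\phi$ and $\alpha$, the measure $d\mu/\mu$ is Lebesgue measure in $m$.

The model considered here is

$$
\log T_i=x_i^\top\beta+\sigma_i\varepsilon_i,\qquad i=1,\dots,n,
$$

where $\beta\in\mathbb R^p$, $\sigma_i>0$, $Q_i\in\mathbb R$, and the $\varepsilon_i$ are independent with densities $g_{Q_i}$. The vectors $\sigma=(\sigma_i)$ and $Q=(Q_i)$ may depend on covariates in any way. The two main examples are

$$
\log\alpha_i=z_i^\top\gamma,\qquad \log\phi_i=w_i^\top\delta, \tag{5}
$$

with $\sigma_i,Q_i$ obtained from (4), and the specification implemented in [7],

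$$
\log\sigma_i=z_i^\top\gamma,\qquad Q_i=w_i^\top\delta. \tag{6}
$$

Here $\delta\in\mathbb R^k$, and the matrices with rows $z_i^\top$ and $w_i^\top$ have full column rank. The first coordinate of every $x_i$, $z_i$ and $w_i$ is $1$, and $e_1$ denotes the first coordinate vector.

The data state that $\log T_i$ lies in $E_i=[\underline y_i,\overline y_i]\subset[-\infty,\infty]$. For $i$ in the set $O$ of uncensored units, $\underline y_i=\overline y_i=y_i$. For the other units, $\underline y_i<\overline y_i$ and at least one endpoint is finite. Up to a constant, the likelihood is

$$
L(\beta,\sigma,Q)=\prod_{i\in O}\frac1{\sigma_i}g_{Q_i}\!\left(\frac{y_i-x_i^\top\beta}{\sigma_i}\right)\prod_{i\notin O}\int_{E_i}\frac1{\sigma_i}g_{Q_i}\!\left(\frac{y_i-x_i^\top\beta}{\sigma_i}\right)dy_i .
$$

The function $\rho_Q$ is convex, with minimum $\rho_Q(0)=0$. Let $-a_-(Q)<0<a_+(Q)$ be the two solutions of $\rho_Q=1$. We write $\asymp$ when a ratio is bounded above and below by positive constants. For $Q\ge0$,

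$$
g_Q(0)\asymp\frac1{1+Q},\qquad a_-(Q)\asymp1+Q,\qquad a_+(Q)\asymp\frac{\log(2+Q)}{1+Q}. \tag{7}
$$

Indeed, these functions are positive and continuous on $[0,\infty)$, with Stirling's formula giving continuity of the first at $0$. As $Q\to\infty$, the relation $\Gamma(\phi)\sim1/\phi$ gives $g_Q(0)\sim1/Q$. The equations $Qa_-=Q^2+1-e^{-Qa_-}$ and $e^{Qa_+}-1-Qa_+=Q^2$ give $a_-\sim Q$ and $a_+\sim2Q^{-1}\log Q$. Since $g_{-Q}(x)=g_Q(-x)$, changing the sign of $Q$ interchanges $a_+$ and $a_-$.

## 3. A Bayesian approach

Consider the prior $d\beta\,\pi(d\sigma,dQ)$. In a regression model, $\pi$ is the measure induced by the prior on the scale and shape coefficients. The posterior is proper when

$$
d(\boldsymbol t)=\int M\,d\pi<\infty,\qquad M(\sigma,Q)=\int_{\mathbb R^p}L(\beta,\sigma,Q)\,d\beta .
$$

The following condition is necessary, and it is assumed from now on.

**(N)** The only $\beta$ with $x_i^\top\beta\le0$ whenever $\overline y_i<\infty$, and $x_i^\top\beta\ge0$ whenever $\underline y_i>-\infty$, is $\beta=0$.

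If some $\beta_0\ne0$ violates (N), then $L(\beta+s\beta_0,\sigma,Q)$ is positive and nondecreasing in $s$, so $M=\infty$ everywhere.

### 3.1. Bounds for the integrated likelihood

Let $v=(\beta,(y_i)_{i\notin O})\in\mathbb R^N$, where $N=p+n-|O|$. A perfect fit to the data is a solution of the inequalities

$$
i^+:\ \ y_i-x_i^\top\beta\le0,\qquad\qquad i^-:\ \ x_i^\top\beta-y_i\le0\qquad(i=1,\dots,n),
$$

together with the *censoring rows* $y_i\le\overline y_i$ and $-y_i\le-\underline y_i$, one for each finite endpoint of a censored unit. Write this system as

$$
A_jv\le b_j,\qquad j\in J. \tag{8}
$$

Condition (N) says that $Av\le0$ implies $v=0$. In particular, $A$ has rank $N$. A *basis* is a set $B\subset J$ of $N$ linearly independent rows.

Let $\Omega=\{\omega\in[0,\infty)^J:\sum_j\omega_jA_j=0\}$. A *circuit* $C$ is a minimal support of a nonzero element of $\Omega$. It supports a unique $\omega^C\in\Omega$ whose coordinates sum to $1$, and we put $b_C=\sum_j\omega_j^Cb_j$. We use three standard facts [16].

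- Each element of $\Omega$ is a nonnegative combination of vectors $\omega^C$ with $C$ inside its support.
- Under (N), every row belongs to a circuit (Stiemke's lemma).
- A system $Av\le b'$ is solvable exactly when $\omega^C\cdot b'\ge0$ for all circuits (Farkas' lemma). The same holds for a subsystem and the circuits contained in it.

Each *pair* $\{i^+,i^-\}$ is a circuit with $b_C=0$. A circuit made only of censoring rows consists of the two ends of a bounded interval, and it has $b_C>0$.

These objects depend only on the data. The parameters enter through the *tolerances*

$$
c_{i^+}=\sigma_ia_+(Q_i),\qquad c_{i^-}=\sigma_ia_-(Q_i),\qquad c_j=0\ \text{ on censoring rows}.
$$

With $c_C=\max_{j\in C}c_j$, define

$$
D_j=\min_{C\ni j}\big(|b_C|+c_C\big),\qquad V=\min_B\prod_{j\in B}D_j,\qquad \kappa=\min_{C:\,b_C<0}c_C,\qquad H=\prod_{i=1}^n\frac1{\sigma_i(1+|Q_i|)}.
$$

A minimum over the empty set is $+\infty$. All the $D_j$ are positive and finite.

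**Proposition 1.** *The function $M$ is continuous. There is a constant $K$, depending only on the data and the $x_i$, such that for all $(\sigma,Q)\in(0,\infty)^n\times\mathbb R^n$,*

$$
K^{-1}HV\,\mathbf 1\{\kappa\ge K\}\le M\le K\,HV\exp\left(-\frac1{K\kappa}\right). \tag{9}
$$

The proof is in Appendix A.

### 3.2. The general criterion

Call $\pi$ *tempered* if, for some $K_0$, all $\lambda\ge1$ and all measurable $f\ge0$,

$$
\int f(\lambda\sigma,Q)\,d\pi\le K_0\lambda^{K_0}\int f(\sigma,Q)\,d\pi. \tag{10}
$$

This only limits how fast the prior mass can grow when all scales shrink together. For example, in (5) it holds if $e^{\gamma_1}$ has a power-law or gamma prior and is independent of the other coefficients. The joint prior of those other coefficients is then arbitrary.

**Theorem 1.** *Under a tempered prior, the posterior is proper if and only if*

$$
I(s)=\int_{\{\kappa\ge s\}}HV\,d\pi<\infty
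$$

*for one, or equivalently every, $s>0$.*

*Proof.* Replacing $\sigma$ by $\lambda\sigma$, with $\lambda\ge1$, multiplies $\kappa$ by $\lambda$ and $H$ by $\lambda^{-n}$, and does not decrease $V$. Applying (10) to $f=HV\mathbf 1\{\kappa\ge s\}$ gives

$$
I(s)\le I(s/\lambda)\le K_0\lambda^{n+K_0}I(s).
$$

Hence the finiteness of $I(s)$ does not depend on $s$. By (9),

$$
K^{-1}I(K)\le d(\boldsymbol t)\le K\sum_{l=0}^\infty e^{-l/K}I\!\left(\frac1{l+1}\right)\le KK_0\,I(1)\sum_{l=0}^\infty e^{-l/K}(l+1)^{n+K_0},
$$

and the last series converges. ∎

## 4. Useful conditions to check propriety

### 4.1. A finite criterion

Call a function *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral cones covering the space. Such a function is positively homogeneous and Lipschitz. Suppose that $(\sigma,Q)$ is a continuous function of $\eta\in\mathbb R^\nu$, that $\eta$ has a positive continuous prior density $\pi(\eta)$, and that the following conditions hold.

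**(P1)** There are fixed signs $\tau_i\in\{-1,1\}$ with $\tau_iQ_i(\eta)\ge0$.

**(P2)** The functions $\log\sigma_i$, $\log(1+|Q_i|)$ and $\log\pi$ differ by bounded amounts from piecewise linear functions $S_i$, $G_i$ and $\Pi$, respectively.

**(P3)** For some $\eta^0$, translation of $\eta$ by $s\eta^0$ multiplies $\sigma$ by $e^s$ and leaves $Q$ unchanged.

Note that $G_i\ge0$. In model (5), we take $\eta=(\gamma,\delta)$, $\tau_i=1$, $\eta^0=(-e_1,0)$ and

$$
S_i=-z_i^\top\gamma-\tfrac12w_i^\top\delta,\qquad G_i=\max\left(0,-\tfrac12w_i^\top\delta\right). \tag{11}
$$

Model (6) splits into finitely many pieces of this kind, as shown in the proof of Corollary 3.

Put $u_i=-S_i-G_i$ and $\hat c_{i^\pm}=S_i\mp\tau_iG_i$. Let $\hat c_j=-\infty$ on censoring rows, and $\hat c_C=\max_{j\in C}\hat c_j$. Define

$$
\hat D_j=\min_{C\ni j}\begin{cases}\hat c_C,&b_C=0,\\ \max(0,\hat c_C),&b_C\ne0,\end{cases}\qquad \hat\kappa=\min_{C:\,b_C<0}\hat c_C,\qquad F=\Pi+\sum_{i=1}^nu_i+\min_B\sum_{j\in B}\hat D_j .
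$$

The function $F$ is piecewise linear. So is $\hat\kappa$, unless it is identically $+\infty$. Passing to such exponents is the familiar Newton polyhedron method for the convergence of integrals; see, for example, [10].

**Theorem 2.** *Under (P1)–(P3), the following statements are equivalent.*

*(a) The posterior is proper.*

*(b) $F(\eta)<0$ for every $\eta\ne0$ with $\hat\kappa(\eta)\ge0$.*

*(c) For some $\epsilon>0$, $M(\eta)\pi(\eta)\le\epsilon^{-1}e^{-\epsilon|\eta|}$ for all $\eta$.*

*When they hold, the marginal posterior density of $\eta$ attains its maximum, and all posterior moments of $\eta$ are finite.*

*Proof.* By (7) and (P2), the difference $\log c_{i^\pm}-\hat c_{i^\pm}$ is bounded below and is $O(\log(2+|\eta|))$. Sums, maxima and minima preserve bounds of this type. Hence, for some $K_1$,

$$
\begin{aligned}
F-K_1&\le\log(\pi HV)\le F+K_1\log(2+|\eta|),\\
\hat\kappa-K_1&\le\log\kappa\le\hat\kappa+K_1\log(2+|\eta|).
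\end{aligned} \tag{12}
$$

Suppose (b) holds. The continuous function $\min(F,\hat\kappa)$ is negative on the unit sphere, so $\min(F,\hat\kappa)\le-\epsilon_0|\eta|$ for some $\epsilon_0>0$. By (9) and (12),

$$
M\pi\le K(2+|\eta|)^{K_1}\exp\left\{F-K^{-1}(2+|\eta|)^{-K_1}e^{-\hat\kappa}\right\}.
$$

Where $F\le-\epsilon_0|\eta|$, this decays exponentially. Where $\hat\kappa\le-\epsilon_0|\eta|$, it decays faster than any exponential, because $F=O(|\eta|)$. This proves (c). In turn, (c) gives (a) and the moments, and together with continuity it gives the maximum.

Suppose (b) fails at $\eta^*\ne0$. By the Lipschitz property, $F$ and $\hat\kappa$ are bounded below on the tube $\{s\eta^*+\zeta:s\ge0,\ |\zeta|\le1\}$. Translate this tube by a large fixed multiple of $\eta^0$. By (12) and (P3), $\kappa\ge K$ on the translated tube, and $F$ is still bounded below there. By (9) and (12), $M\pi$ is then bounded away from zero on a set of infinite volume. So (a) fails. ∎

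Condition (b) is a finite test. Divide $\mathbb R^\nu$ into pointed polyhedral cones on which $F$ is linear, so that $\{\hat\kappa\ge0\}$ is a union of their faces. It is enough to evaluate $F$ on the edges of these faces. The test also decides whether $E[e^{\ell(\eta)}\mid\boldsymbol t]$ is finite for a piecewise linear $\ell$, on replacing $\Pi$ by $\Pi+\ell$.

In model (5), Jeffreys' rule corresponds to the flat prior on $(\beta,\gamma,\delta)$.

**Corollary 1.** *In model (5), the flat prior gives an improper posterior for every data set.*

*Proof.* At $(\gamma,\delta)=(-e_1,2e_1)$, formula (11) gives $S_i=G_i=0$ for all $i$. Hence $\hat\kappa\ge0$, every $\hat D_j$ is zero, and $F=0$. ∎

### 4.2. An overlap condition

Theorems 1 and 2 allow arbitrary ties. The criterion simplifies under two further assumptions.

**(G1)** The only circuits with $b_C=0$ are the pairs $\{i^+,i^-\}$.

**(G2)** The vectors $x_i$, $i\in O$, span $\mathbb R^p$, and still do so after any one of them is removed.

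For a fixed design and fixed censoring types, (G1) holds for almost all recorded values. Indeed, a circuit other than a pair contains either a censoring row or exactly one row of some uncensored unit. Thus $b_C$ is a nonzero linear form in the recorded values.

Under right censoring, the censoring times may even be fixed arbitrarily. A circuit other than a pair that involved only censored units would consist of rows $i^+$ and censoring rows, and the intercept could not cancel. So every such circuit involves a failure time.

For a direction $\eta$, define $R_i(\eta)\subset[-\infty,\infty]$ by Table 1. Informally, this is where the $i$th residual ends up when the parameter tends to infinity in that direction.

**Table 1.** The sets $R_i(\eta)$.

| | $G_i=0$ | $G_i>0,\ \tau_i=1$ | $G_i>0,\ \tau_i=-1$ |
|---|---|---|---|
| $u_i>0$ | $\{0\}$ | $\{0\}$ | $\{0\}$ |
| $u_i=0$ | $\mathbb R$ | $(-\infty,0]$ | $[0,\infty)$ |
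| $u_i<0$ | $\{-\infty,\infty\}$ | $\{-\infty\}$ | $\{\infty\}$ |

**Theorem 3.** *Assume (P1)–(P3), (G1) and (G2), and let $\pi(\eta)$ be bounded, so that $\Pi\le0$. The posterior is improper if and only if there are $\eta\ne0$ and $\beta$ such that $\Pi(\eta)=0$ and*

$$
\big(x_i^\top\beta+R_i(\eta)\big)\cap E_i\ne\emptyset,\qquad i=1,\dots,n. \tag{13}
$$

The proof is in Appendix B.

### 4.3. The modified prior

In the coordinates $(m,\gamma,\delta)$, with $\gamma=\log\alpha$ and $\delta=\log\phi$, the prior (2) has density $\exp\{-(\gamma/2)\tanh(\gamma/2)\}$. We extend it to model (5) by using this factor for each coordinate of $\gamma$:

$$
\pi_M(\beta,\gamma,\delta)\propto\exp\left\{-\sum_l\frac{\gamma_l}2\tanh\frac{\gamma_l}2\right\}. \tag{14}
$$

**Corollary 2.** *Assume (G1) and (G2). In model (5), the posterior under (14) is improper if and only if there are $\delta\ne0$ and $\beta$ such that*

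1. *$w_i^\top\delta\ge0$ for every unit that is not left censored, and*
2. *$x_i^\top\beta\in E_i$ whenever $w_i^\top\delta>0$.*

*For complete data, condition 2 can be met exactly when the vectors $x_i$ with $w_i^\top\delta>0$ are linearly independent. If, in addition, every $p$ of the $x_i$ and every $k$ of the $w_i$ are linearly independent, the posterior is proper if and only if $n\ge p+k$.*

*Proof.* Here $\Pi=-\frac12\sum_l|\gamma_l|$, which vanishes only when $\gamma=0$. In that case, (11) shows that $R_i$ is $\{0\}$, $\mathbb R$ or $\{-\infty\}$ according as $w_i^\top\delta$ is positive, zero or negative. Theorem 3 gives the first assertion.

Uncensored units with independent $x_i$ can always be fitted exactly. Under (G1) the converse holds, as shown in Step 2 of Appendix B.

For the last assertion, a nonzero $\delta$ makes at most $k-1$ of the numbers $w_i^\top\delta$ vanish. This number is attained on an edge of the cone $\{\delta:w_i^\top\delta\ge0\text{ for all }i\}$, which is pointed and contains $e_1$. The posterior is therefore improper exactly when $n-k+1\le p$. ∎

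The next result treats the Prentice specification, in which the shapes may have different signs.

**Corollary 3.** *Assume (G1) and (G2). In model (6), take $\pi(\beta,\gamma,\delta)\propto(1+|\delta|)^{-q}$. The posterior is proper if and only if $q>k$ and there are no $\gamma\ne0$ and $\beta$ such that*

1. *$z_i^\top\gamma\le0$ whenever $E_i$ is bounded, and*
2. *$x_i^\top\beta\in E_i$ whenever $z_i^\top\gamma<0$.*

*Proof.* Subdivide the regions cut out by the hyperplanes $w_i^\top\delta=0$ into finitely many simplicial cones. In the interior of a cone with generators $d_1,\dots,d_k$, write $\delta=\sum_le^{\xi_l}d_l$. For each $i$, the numbers $w_i^\top d_l$ are not all zero, and those that are nonzero have a common sign. Including the Jacobian, (P1)–(P3) therefore hold for $\eta=(\gamma,\xi)$, with

$$
S_i=z_i^\top\gamma,\qquad G_i=\max\Big(0,\max_{l:\,w_i^\top d_l\ne0}\xi_l\Big),\qquad \Pi=\sum_l\xi_l-q\max(0,\xi_1,\dots,\xi_k).
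$$

If $q>k$, then $\Pi\le0$, with equality only at $\xi=0$. There $G_i=0$ and $u_i=-z_i^\top\gamma$, so Theorem 3 gives the stated condition on every cone.

If $q=k$, we still have $\Pi\le0$. Choose a cone on which all $Q_i>0$, and take $\xi=(1,\dots,1)$ and $\gamma=-e_1$. Then $\Pi=0$ and every $R_i$ is $(-\infty,0]$. Condition (13) holds for a large intercept $\beta_1$, so the posterior is improper. For $q<k$ the prior is larger, and the same conclusion follows. ∎

## 5. Applications

### 5.1. A random sample

Consider a complete sample from (1) whose values are not all equal, and put

$$
h=\frac1{\sigma(1+Q)}=\frac{\alpha\phi}{1+\sqrt\phi}.
$$

The circuits are the sets $\{i^+,l^-\}$. Hence $V=\kappa\asymp1/h$ and $H=h^n$. By Theorem 1, a tempered prior $\pi(d\phi,d\alpha)\,d\mu/\mu$ gives a proper posterior if and only if

$$
\int_{\{h\le1\}}h^{n-1}\,\pi(d\phi,d\alpha)<\infty.
$$

For fixed $\alpha$, the derivative of $\log h$ with respect to $\log\phi$ lies between $1/2$ and $1$. Thus $\int_{\{h\le1\}}h^{n-1}d\phi/\phi$ lies between $1/(n-1)$ and $2/(n-1)$. Consequently, a tempered prior $\pi(\alpha)/(\phi\mu)$ gives a proper posterior exactly when $\pi(\alpha)$ is integrable. This contains both the impropriety and the propriety result of [1].

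For the product priors of [14], we have $\hat\kappa=-u$ and $F=\Pi+(n-1)u$, where $u=\gamma+\min(\delta,\delta/2)$. The four edges to be checked are listed in Table 2, and they give (3).

**Table 2.** The finite test for a random sample.

| $(\gamma,\delta)$ | $(1,-1)$ | $(0,-1)$ | $(-1,0)$ | $(-1,2)$ |
|---|---|---|---|---|
| $F$ | $q_\infty-r_0$ | $-r_0-n$ | $-q_0-n$ | $2r_\infty+1-q_0$ |

The initial values in [1] are based on the mode of the marginal posterior density of $(\phi,\alpha)$ under (2). This density is the posterior density of $\eta$ divided by $\alpha\phi$. It therefore corresponds to the exponents $q_0=-3/2$, $q_\infty=-5/2$ and $r_0=r_\infty=-2$. For $n\ge3$, all entries of Table 2 are then negative, and Theorem 2(c) shows that this mode exists.

### 5.2. Two groups under right censoring

In model (5), take $x_i=1$, and let $w_i$ consist of an intercept and a group indicator. Assume (G1) and (G2). By Corollary 2, the prior (14) fails exactly when the sets $E_i$ of one group have a common point. Under right censoring, the posterior is therefore proper if and only if each group contains a failure that precedes another recorded time in the same group. No amount of data in one group compensates for the absence of this pattern in the other.

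### 5.3. The cost of checking propriety

The search over subsets in Corollary 2 cannot be replaced by a polynomial-time test unless P = NP.

**Proposition 2.** *Given rational covariates and complete rational log-lifetimes, it is NP-hard to decide whether the posterior under (5) and (14) is improper.*

*Proof.* Consider $3g$ triples on a set of $3g$ elements, with each element in exactly three triples. It is NP-complete to decide whether $g$ of the triples cover the set [6].

Put $n=3g+1$, $z_i=1$, $x_i=(1,i,\dots,i^g)^\top$ and $y_i=i^{g+1}$. By the Vandermonde determinant, a set of the $x_i$ is independent exactly when it has at most $g+1$ members, so (G2) holds. A circuit has at most $g+2$ rows, and any $g+2$ of the vectors $(x_i,y_i)$ are independent, so (G1) holds.

Identify the first $3g$ units with the triples. Choose the $w_i$ so that the vectors $(w_i^\top\delta)_{i\le n}$ form the space

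$$
\Big\{\zeta\in\mathbb R^n:\ \sum_{i\le3g:\ a\in\text{triple }i}\zeta_i=3\zeta_n\ \text{ for every element }a\Big\}.
$$

This space contains $(1,\dots,1)$, and a rational basis starting with that vector can be computed in polynomial time.

By Corollary 2, the posterior is improper exactly when the space contains a nonzero $\zeta\ge0$ with at most $g+1$ positive coordinates. Such a vector has $\zeta_n>0$, so at most $g$ triples cover the set. Conversely, a cover by $g$ triples is a partition. It gives such a vector, equal to $3$ on the chosen triples, $1$ at unit $n$ and $0$ elsewhere. ∎

## 6. Concluding remarks

The propriety theorem of [1] has been extended to an exact criterion for censored GG models in which every parameter varies between units. For complete data and designs in general position, the modified Jeffreys' rule needs precisely $p+k$ observations, one for each coefficient with a flat prior. For other designs it can fail at any sample size, and Corollary 2 identifies when it does.

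Our results assume a flat prior on $\beta$, and the location predictor is the mode $m$ in (4). When the shapes vary, a model that is linear in $\log\mu_i$ is in general a different model and is not covered. Truncated observations are not covered either. For a prior that is not tempered, (9) still gives a necessary condition and a sufficient condition, but they need not coincide.

## References

[1] J. A. Achcar, P. L. Ramos and E. Z. Martinez, Some computational aspects to find accurate estimates for the parameters of the generalized gamma distribution, arXiv:1707.08090 (2017).

[2] A. Albert and J. A. Anderson, On the existence of maximum likelihood estimates in logistic regression models, *Biometrika* 71 (1984), 1–10.

[3] M.-H. Chen and Q.-M. Shao, Propriety of posterior distribution for dichotomous quantal response models, *Proc. Amer. Math. Soc.* 129 (2001), 293–302.

[4] C. Cox, H. Chu, M. F. Schneider and A. Muñoz, Parametric survival analysis and taxonomy of hazard functions for the generalized gamma distribution, *Stat. Med.* 26 (2007), 4352–4374.

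[5] C. Fernández and M. F. J. Steel, Bayesian regression analysis with scale mixtures of normals, *Econometric Theory* 16 (2000), 80–101.

[6] T. F. Gonzalez, Clustering to minimize the maximum intercluster distance, *Theoret. Comput. Sci.* 38 (1985), 293–306.

[7] C. H. Jackson, flexsurv: A platform for parametric survival modeling in R, *J. Stat. Softw.* 70(8) (2016).

[8] N. Klein, M. Carlan, T. Kneib, S. Lang and H. Wagner, Bayesian effect selection in structured additive distributional regression models, *Bayesian Anal.* 16 (2021), 545–573.

[9] R. Natarajan and C. E. McCulloch, A note on the existence of the posterior distribution for a class of mixed models for binomial responses, *Biometrika* 82 (1995), 639–643.

[10] L. Nilsson and M. Passare, Mellin transforms of multivariate rational functions, *J. Geom. Anal.* 23 (2013), 24–46.

[11] R. L. Prentice, A log gamma model and its maximum likelihood estimation, *Biometrika* 61 (1974), 539–544.

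[12] P. L. Ramos, J. A. Achcar, F. A. Moala, E. Ramos and F. Louzada, Bayesian analysis of the generalized gamma distribution using non-informative priors, *Statistics* 51 (2017), 824–843.

[13] P. L. Ramos and F. Louzada, A modified reference prior for the generalized gamma distribution, arXiv:1412.5843 (2014).

[14] P. L. Ramos, F. A. Rodrigues, E. Ramos, D. K. Dey and F. Louzada, Power laws distributions in objective priors, *Statist. Sinica* 33 (2023), 1959–1984; arXiv:2005.07674.

[15] F. J. Rubio and K. Yu, Flexible objective Bayesian linear regression with applications in survival analysis, arXiv:1605.01889 (2016).

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[17] E. W. Stacy, A generalization of the gamma distribution, *Ann. Math. Statist.* 33 (1962), 1187–1192.

## Appendix A

*Proof of Proposition 1.* All constants depend only on the system (8). For a vector of tolerances $c$, let

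$$
P(c)=\{v:Av\le b+c\}.
$$

This polyhedron is bounded, by (N). We first prove that, for some $K_2$,

$$
\begin{gathered}
P(c)=\emptyset\ \text{ if }\kappa<1/K_2,\qquad \operatorname{vol}P(c)\le K_2V\ \text{ always},\\
\operatorname{vol}P(c)\ge V/K_2\ \text{ if }\kappa\ge K_2 .
\end{gathered} \tag{A1}
$$

*Step 1: solvability.* Let $\omega_0$ be the smallest positive coordinate among all the vectors $\omega^C$, and put $m_C=\omega^C\cdot(b+c)$. Then

$$
b_C+\omega_0c_C\le m_C\le b_C+c_C .
$$

By Farkas' lemma, $P(c)$ is nonempty exactly when every $m_C\ge0$. It is thus empty if $\kappa<\min\{|b_C|:b_C<0\}$, which proves the first assertion of (A1). On the other hand, if $\kappa\ge2\max_C|b_C|/\omega_0$, then

$$
m_C\ge\frac{\omega_0}3\big(|b_C|+c_C\big)\quad\text{for every circuit }C. \tag{A2}
$$

This is immediate when $b_C\ge0$. When $b_C<0$, it follows from $|b_C|\le\omega_0c_C/2$. In particular, $P(c)$ is then nonempty.

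*Step 2: slacks.* Suppose that $P(c)\ne\emptyset$, and let $s_j=\max_{v\in P(c)}(b_j+c_j-A_jv)$. Linear programming duality gives

$$
s_j=\min\{\omega\cdot(b+c):\omega\in\Omega,\ \omega_j\ge1\}=\min_{C\ni j}\frac{m_C}{\omega_j^C}.
$$

The second equality follows by decomposing $\omega$ into circuit vectors, since every $m_C\ge0$. Hence $s_j\le D_j/\omega_0$. Under (A2), we also have $s_j\ge\omega_0D_j/3>0$.

*Step 3: volume.* On $P(c)$, each $A_jv$ varies in an interval of length at most $s_j$. Therefore

$$
\operatorname{vol}P(c)\le\Delta:=\min_B\frac{\prod_{j\in B}s_j}{|\det A_B|},
$$

which gives the second assertion of (A1).

Now assume (A2). Choose a maximizer for each slack, and let $v_0$ be the average of these $|J|$ points. The $j$th slack at $v_0$ is at least $s_j/|J|$, so

$$
P(c)\supset v_0+|J|^{-1}U,\qquad U=\{v:|A_jv|\le s_j\text{ for all }j\in J\}.
$$

We use the maximal determinant argument of Auerbach's lemma. Let $B$ attain the minimum defining $\Delta$. By Cramer's rule, every row $A_l/s_l$ is a combination of the rows $A_j/s_j$, $j\in B$, with coefficients in $[-1,1]$. Thus $U$ contains $\{v:|A_jv|\le s_j/N,\ j\in B\}$, and

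$$
\operatorname{vol}P(c)\ge\left(\frac2{N|J|}\right)^N\Delta .
$$

Together with Step 2, this completes the proof of (A1).

*Step 4: the likelihood.* Let $\mathcal D$ be the set of $v$ satisfying the censoring rows, and put

$$
\Psi(v)=\sum_{i=1}^n\rho_{Q_i}\!\left(\frac{y_i-x_i^\top\beta}{\sigma_i}\right).
$$

By Tonelli's theorem and (7),

$$
M=\prod_{i=1}^n\frac{g_{Q_i}(0)}{\sigma_i}\int_{\mathcal D}e^{-\Psi(v)}dv\asymp H\int_{\mathcal D}e^{-\Psi(v)}dv .
$$

On $P(c)$ we have $\Psi\le n$. The lower bound in (9) now follows from (A1).

For $v\in\mathcal D$, let $\Lambda(v)=\min\{\lambda\ge1:v\in P(\lambda c)\}$. If $\Lambda>1$, some standardized residual equals $\Lambda a_+(Q_i)$ or $-\Lambda a_-(Q_i)$. Convexity and $\rho_{Q_i}(0)=0$ then give $\Psi\ge\Lambda$. In every case,

$$
e^{-\Psi(v)}\le e^{1-\Lambda(v)}=\int_1^\infty\mathbf 1\{v\in P(\lambda c)\}\,e^{1-\lambda}\,d\lambda. \tag{A3}
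$$

For $\lambda\ge1$, we have $V(\lambda c)\le\lambda^NV(c)$ and $\kappa(\lambda c)=\lambda\kappa(c)$. By (A1),

$$
\int_{\mathcal D}e^{-\Psi}dv\le K_2V\int_{1/(K_2\kappa)}^\infty\lambda^Ne^{1-\lambda}d\lambda\le K_3V\exp\left(-\frac1{2K_2\kappa}\right).
$$

This is the upper bound in (9).

Finally, on a compact set of parameters the tolerances are bounded by one tolerance vector $\bar c$. The right side of (A3), with $\bar c$ in place of $c$, is an integrable majorant. Dominated convergence shows that $M$ is continuous. ∎

## Appendix B

*Proof of Theorem 3.* Fix $\eta$ and write $F_0=F-\Pi$. Since $\max(\hat c_{i^+},\hat c_{i^-})=-u_i$, the pair $\{i^+,i^-\}$ gives

$$
\hat D_{i^\pm}\le-u_i. \tag{B1}
$$

Call unit $i$ *lost* if $u_i<0$ and $R_i\cap E_i=\emptyset$. By Table 1, a unit with $u_i<0$ is not lost exactly when it is right censored with $\hat c_{i^+}=-u_i$, or left censored with $\hat c_{i^-}=-u_i$.

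*Step 1: some $\beta$ satisfies (13) if and only if no unit is lost and $\hat\kappa\ge0$.* By Farkas' lemma, $\hat\kappa\ge0$ exactly when the subsystem

$$
A_jv\le b_j\quad\text{for all }j\text{ with }\hat c_j<0 \tag{B2}
$$

is solvable. A lost unit makes (13) impossible, so suppose there is none.

If $u_i\ge0$, the rows of unit $i$ in (B2) say precisely that $y_i\in E_i$ and $y_i-x_i^\top\beta\in R_i$. If $u_i<0$, then (13) holds automatically for that unit. Its rows in (B2) can also be satisfied for every $\beta$. In the right censored case, $i^+$ is absent and $y_i$ may be taken large; the left censored case is symmetric. This proves the claim.

*Step 2: if $\hat\kappa\ge0$, then $F_0\le0$.* A solution of (B2) fits exactly the units in $O_+=\{i\in O:u_i>0\}$.

The vectors $x_i$ of any exactly fitted set of uncensored units are independent. Otherwise, choosing $i^+$ or $i^-$ according to the signs in a linear dependence would give a nonzero element of $\Omega$ whose support contains no pair. All its rows hold with equality at the fit. Any circuit in its support would then have $b_C=0$, contradicting (G1).

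Extend $O_+$ to a set $O_1\subset O$ whose vectors $x_i$ form a basis of $\mathbb R^p$. The rows $i^+$, $i\in O_1$, together with any one row of each censored unit, form a basis of (8). Choosing $i^+$ for every censored unit and using (B1), we obtain

$$
F_0\le\sum_{i\in O\setminus O_1}u_i\le0. \tag{B3}
$$

*Step 3: if $\hat\kappa\ge0$ and some unit is lost, then $F_0<0$.* If an uncensored unit is lost, (G2) allows us to choose $O_1$ without it. The sum in (B3) is then negative.

Otherwise, $u_l\ge0$ for all $l\in O$, so that $\hat c_{l^\pm}\le0$ for these units. Let $i$ be a lost censored unit. We show that one of its censoring rows $j$ has $\hat D_j<-u_i$.

If $E_i$ is bounded, its two censoring rows form a circuit, and $\hat D_j\le0<-u_i$.

If the unit is right censored, then $\hat c_{i^+}<-u_i$. The sum of its censoring row $A_j$ and $A_{i^+}$ involves only $\beta$. By (G2), this sum can be cancelled by a nonnegative combination of the rows $l^\pm$, $l\in O$. Hence some circuit through $j$ uses only $j$, $i^+$ and rows of uncensored units. It follows that $\hat D_j\le\max(0,\hat c_{i^+})<-u_i$. The left censored case is symmetric.

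Replacing $i^+$ by $j$ in the basis of Step 2 gives $F_0<0$.

*Step 4: if no unit is lost, then $F_0\ge0$.* By (G1), $\hat D_{i^\pm}\ge\min(0,-u_i)$, and $\hat D_j\ge0$ on censoring rows. Let $B$ be any basis. It contains at most one row of each pair. Thus a unit with $u_i\ge0$ contributes at least $-u_i$ to $\sum_{j\in B}\hat D_j$.

Now let $u_i<0$. By symmetry, suppose the unit is right censored with $\hat c_{i^+}=-u_i$. The row $i^+$ is the only row in which the variable $y_i$ has a positive coefficient. Every circuit through a row of this unit therefore contains $i^+$, so each of these rows has $\hat D_j\ge-u_i>0$. The basis must contain at least one of them, and the unit again contributes at least $-u_i$. Summing over the units gives $F_0\ge0$.

By Theorem 2, the posterior is improper exactly when some $\eta\ne0$ satisfies $\hat\kappa\ge0$ and $\Pi+F_0\ge0$. Since $\Pi\le0$, Steps 2–4 show that this happens exactly when $\Pi=0$, $\hat\kappa\ge0$ and no unit is lost. Step 1 completes the proof. ∎
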